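\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\mathsf p}
\newcommand{\q}{\mathsf q}

\title{The Recognition Capacity of a Common Subspace\\ for Two Gaussian Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-view subspace methods map each view into a common space of dimension $l$ and recognize a new identity by its nearest neighbor in a gallery. We ask how large the gallery can be, and how much nonlinear maps help. For two Gaussian views with signal-to-noise ratio $s$, the logarithm of the largest gallery is $\frac l2\log(1+s)$ for linear maps, up to fluctuation terms. The population version of kernel multi-view discriminant analysis does no better. We show that for nonlinear maps of finite precision and error rate $1/(50l)$, it is $ls$ up to logarithmic factors. For $s\ge1$, maps with $b$-bit coordinates cannot exceed $ls\cdot\mathrm{polylog}(l,s,b)$. They attain $\Omega(ls/\log 2l)$ once $s\ge C\log 2l$ and both $b$ and the input dimension are at least $Cls$. For arbitrary measurable maps and error rate $1/2$, we prove the upper bound $O(1+ls(1+s)\log(2l(1+s)))$, with no assumption on margin or precision.
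\end{abstract}

\section{Introduction}

In cross-view recognition, a probe from one view must be matched to a gallery from another, as when a sketch is matched to photographs. Multi-view discriminant analysis (MvDA)~\cite{Kan} learns one linear projection per view and returns the nearest neighbor in the common subspace. Li, Gui and Li~\cite{LGL} introduced its kernel version (KMvDA) and bounded the change in its eigenspace under random Fourier features (RFF)~\cite{RR}. Their experiments compare linear and nonlinear maps by the rank-1 recognition rate on unseen people, as a function of the projection dimensionality. An eigenspace bound says little about this rate. How many identities can a common subspace of dimension $l$ recognize, and how much can any nonlinear map add?

Existing theory measures other resources. Without a bottleneck, the logarithm of the largest gallery is the mutual information between the views~\cite{Willems}. Trade-offs are known when templates are limited in bits~\cite{Tuncel}. The capacity of face embeddings has been estimated by sphere packing~\cite{Gong}. Weller et al.~\cite{Weller} give dimension bounds for error-free retrieval with a margin, and leave open the case in which mistakes are allowed. Without a margin, very low dimension can realize all top-$k$ answers~\cite{Wang}. A real coordinate can hold any number of bits, so it is not obvious that dimension limits recognition at all.

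\medskip
\noindent\textbf{Our contributions.} We study two Gaussian views with signal-to-noise ratio $s$. Let $N$ be the gallery size.
\begin{itemize}
\item At error rate $1/(50l)$, we construct maps with $\log N=\Omega(ls/\log 2l)$, provided that $s\ge C\log 2l$ and the input dimension is at least $Cls$ (Theorem~\ref{thm:lower}). Linear maps and population KMvDA reach only about $\frac l2\log(1+s)$. The gain is available inside the Gaussian kernel's function space, but the discriminant objective does not find it.
\item At the same error rate and for $s\ge1$, all maps with $b$-bit coordinates satisfy $\log N\le ls\cdot\mathrm{polylog}(l,s,b)$ (Theorem~\ref{thm:sharp}). This is our main result. It matches the construction, which uses $b=O(ls)$, in $l$ and $s$ together.
\item At error rate $1/2$, all measurable maps satisfy $\log N=O(1+ls(1+s)\log(2l(1+s)))$ (Theorem~\ref{thm:general}). So at a fixed noise level, no kernel or network improves the linear exponent by more than a factor $O(\log 2l)$.
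\end{itemize}
The upper bounds hold in every input dimension. All results concern a known distribution, and we make no claim about learning the maps from samples.

\medskip
\noindent\textbf{Roadmap.} Section 2 defines the problem and treats linear maps and KMvDA. Section 3 gives the construction. Section 4 proves the upper bounds, and Section 5 concludes.

\section{Preliminaries}

\subsection{Problem setting and notations}

Let $\gamma=\mathcal N(0,I_d)$ and $0<\rho<1$. An identity $Z\sim\gamma$ is observed through two views
\begin{equation}\label{eq:model}
X=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi,\qquad Y=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi',
\end{equation}
where $Z,\xi,\xi'$ are independent with law $\gamma$. The views have correlation $\rho$, and we put $s=\rho^2/(1-\rho^2)$. The gallery consists of $Y$ and $N-1$ independent impostors $Y_2,\dots,Y_N\sim\gamma$. Maps $f,g:\R^d\to\R^l$ \emph{recognize} the probe $X$ if
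\[
|f(X)-g(Y)|<|f(X)-g(Y_i)|\qquad\text{for all } i\ge2 .
\]
The \emph{error rate} is the probability that this fails. The maps are \emph{$b$-bit} if their coordinates are integers in $[-2^b,2^b]$. After a common rescaling, this covers fixed-point and floating-point outputs.

Our upper bounds also hold for any jointly Gaussian views with canonical correlations $\rho_i\le\rho$, and for arbitrary functions of such views. Indeed, the pairs $(X_i,\frac{\rho_i}{\rho}Y_i+\sqrt{1-\rho_i^2/\rho^2}\,Y_{d+i})$ realize these correlations inside (\ref{eq:model}) in dimension $2d$.

Logarithms are natural, and $C,c>0$ are absolute constants that may change. For a random vector $U$, we write $\|U\|^2=\E|U|^2$ and
$\mathcal K(U|S)=\E\,\KL(\mathrm{Law}(U|S)\,\|\,\text{standard Gaussian})$.
We set $T_r\psi(z)=\E\psi(rz+\sqrt{1-r^2}\,\xi)$, so that $T_rT_{r'}=T_{rr'}$. Finally, $R_\alpha=\left(\begin{smallmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{smallmatrix}\right)$ acts on pairs of vectors.

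\subsection{Linear maps and kernel discriminant analysis}

With one example per view in each class, the population objective of MvDA is the ratio of between-class to within-class scatter,
\begin{equation}\label{eq:mvda}
\mathrm{Var}\big(f(X)+g(Y)\big)\big/\,\E\big(f(X)-g(Y)\big)^2 .
\end{equation}
The space of the Gaussian kernel is dense in $L^2(\gamma)$. By \emph{population KMvDA} we therefore mean the top $l$ generalized eigenfunctions of (\ref{eq:mvda}) over $L^2(\gamma)^2$. The following baseline combines classical facts~\cite{Willems,Lancaster}.

\begin{prop}\label{prop:linear}
Let $d\ge l$ and $\epsilon\le1/2$. The largest $N$ for which some affine maps have error rate at most $\epsilon$ satisfies
\[
\log N=\tfrac l2\log(1+s)+O\big(\sqrt{l\log(1/\epsilon)}+\log(1/\epsilon)\big).
\]
Population KMvDA returns affine maps.
\end{prop}

\begin{proof}
For affine maps, $(f(X),g(Y))$ is Gaussian with at most $l$ canonical correlations $\rho_i\le\rho$. Its information density $\imath$ has the law of $I+\sum_i\rho_i\xi_i\xi_i'$, where $I\le\frac l2\log(1+s)$. Permuting the gallery at random and changing measure shows that recognition has probability at most $\Prob(\imath>t)+e^t/N$. Take $t=I+2\sqrt l$. Conversely, for $f(x)=x_{1:l}$ and $g(y)=\rho y_{1:l}$, the nearest neighbor maximizes $\imath$. The error rate is then at most $\Prob(\imath\le t)+Ne^{-t}$, and Bernstein's inequality applies.

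Both forms in (\ref{eq:mvda}) are diagonal in the basis $(H,\pm H)$, where $H$ ranges over Hermite polynomials. In degree $j\ge1$ the quotient is $((1+\rho^j)/(1-\rho^j))^{\pm1}$, and constants contribute no between-class scatter. The top $d$ directions are thus linear.
\end{proof}

\subsection{Three tools}

\noindent\textbf{Transport.} By Talagrand's inequality~\cite{Talagrand}, any $(U,S)$ with $U\in\R^d$ can be coupled with $\xi\sim\gamma$ independent of $S$ so that
\begin{equation}\label{eq:T2}
\|U-\xi\|^2\le2\,\mathcal K(U|S).
\end{equation}
The Knothe map makes the coupling measurable. It lets us generate $\xi$ from $(U,S)$, or $U$ from $(\xi,S)$.

\smallskip
\noindent\textbf{Smoothing.} An event $E$ of probability $p$ satisfies $|\E[\xi1_E]|\le p\sqrt{2\log(1/p)}$. Differentiating $T_r1_{\mathcal Y}$ therefore shows that, if $\gamma(\mathcal Y)>0$,
\begin{equation}\label{eq:lip}
\sqrt{-\log T_r1_{\mathcal Y}}\quad\text{is Lipschitz with constant } r/\sqrt{1-r^2}.
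\end{equation}

\noindent\textbf{Containers.} Let $\nu$ be a probability measure on a finite subset of $\R^k$, with $k\ge2$, and let $0<\tau\le1/2$. There is a family of at most $(k/\tau)^{Ck}$ sets such that every halfspace $H$ contains a member $B$ with $\nu(H\setminus B)\le\tau$. This is Theorem 2.6 of Braverman, Kol, Moran and Saxena~\cite{BKMS}, after taking complements and duplicating points to represent weights.

\section{A Nonlinear Common Subspace}

A Gaussian view admits hash labels of entropy about $s/\log 2l$ that the other view can confine to a short list. We combine about $l$ such labels into one nearest-neighbor test. The hash uses spherical filters with asymmetric thresholds, as in~\cite{ALRW}. The combination uses the neighborliness of the moment curve~\cite{Gale}, applied to retrieval in~\cite{Wang}.

\begin{thm}\label{thm:lower}
Suppose $s\ge C\log 2l$ and $d,b\ge Cls$. There are $b$-bit maps with error rate less than $1/(50l)$ on a gallery of size $N$, where $\log N\ge c\,ls/\log 2l$.
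\end{thm}

\begin{proof}
Let $\bar\Phi$ be the standard Gaussian tail, and set
\[
\epsilon=\frac1{300l},\quad m=\max(1,\lfloor l/4\rfloor),\quad \vartheta=\frac{\epsilon^{1/m}}4,\quad \kappa^2=\frac{16}{1+s},\quad
\beta^2=\frac{\vartheta^2}{128\kappa^2\log(m/\epsilon)},\quad \Delta=\frac{\vartheta}{4\beta}.
\]
Since $\vartheta\ge c$, we have $\beta^2=\Theta(s/\log2l)$. So $\beta$ exceeds any constant we need.

\emph{Labels and lists.} Draw independent $w_{j,i}\sim\gamma$ for $j\le m$ and $i\ge1$, and write $\hat x=x/|x|$. The $j$-th \emph{label} of $y$ is the first $i$ with $\ip{w_{j,i}}{\hat y}\ge\beta$. The $j$-th \emph{stop} of $x$ is the first $i$ with $\ip{w_{j,i}}{\hat x}\ge\beta+\Delta$. The $j$-th \emph{list} of $x$ consists of the indices, up to and including the stop, with $\ip{w_{j,i}}{\hat x}\ge\beta-\Delta$. Say that $y$ \emph{matches} $x$ if each label is in the corresponding list and is at most $D=\lceil le^{\beta^2}\rceil$. We bound five failure probabilities by $\epsilon$.

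(i) The Gaussian hazard rate at $t\ge0$ is at most $t+1$. So a list entry fails to be a stop with probability at most $2\Delta(\beta+1)\le\vartheta$. The lists have total size at least $2m$ with probability at most $\binom{2m-1}{m}\vartheta^m\le\epsilon$.

(ii) Some label of $Y$ exceeds $D$ with probability at most $m\exp(-D\bar\Phi(\beta))\le\epsilon$.

(iii) We have $|\hat X-\hat Y|\le2|Y-\rho X|/|Y|\le\kappa$, except with probability $2e^{-cd}\le\epsilon$.

(iv) Suppose $|\hat x-\hat y|\le\kappa$. The two projections $U,V$ of a Gaussian vector then have correlation at least $1-\kappa^2/2$. For $0\le t\le2\beta$ we have $t\kappa^2\le\Delta$, and so
\[
\Prob(V<t-\Delta\mid U\ge t)\le\bar\Phi(\Delta/2\kappa)\le\tfrac12e^{-\Delta^2/8\kappa^2}=\epsilon/2m .
\]
A label misses its list only if its projection on $\hat x$ is below $\beta-\Delta$, or the stop's projection on $\hat y$ is below $\beta$. Take $t=\beta$ and $t=\beta+\Delta$. Some label misses with probability at most $\epsilon$.

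(v) An impostor has $\ip{\hat X}{\hat Y_i}\le1/2$, except with probability $e^{-d/8}$. Given such inputs, its labels are in their lists independently, each with probability at most
\[
\Prob(U+V\ge2\beta-\Delta)/\bar\Phi(\beta)\le e^{-(2\beta-\Delta)^2/6}/\bar\Phi(\beta)\le e^{-\beta^2/7}.
\]
For $N=\lfloor e^{m\beta^2/8}\rfloor$, some impostor matches with probability at most $N(e^{-m\beta^2/7}+e^{-d/8})\le\epsilon$.

Fix the $w_{j,i}$ so that, with probability at least $1-5\epsilon$, the lists have total size below $2m$ and $Y$ is the only match.

\emph{The maps.} Encode $(j,i)$ by the integer $(j-1)D+i$ if $i\le D$. Let $t_1(y),\dots,t_m(y)$ be the codes of the labels, with code $0$ for a label above $D$. Let $S_x$ be the set of codes in the lists, taken empty if the lists are too long. If $l=1$, put $g=t_1$ and let $f$ be the element of $S_x$ when there is one. If $l\ge2$, then $P_x(t)=\prod_{a\in S_x}(t-a)^2=\sum_ia_it^i$ has degree at most $4m-2\le l$. Put
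\[
g(y)=\sum_{j\le m}(t_j,t_j^2,\dots,t_j^l),\qquad f(x)=-\Lambda(a_1,\dots,a_l),\qquad \Lambda=1+\max|g|^2 .
\]
Up to a term depending only on $x$,
\[
|f(x)-g(y)|^2=2\Lambda\sum_jP_x(t_j(y))+|g(y)|^2 .
\]
When the lists are short, the sum is $0$ for a match and at least $1$ otherwise. So a unique match is the strict nearest neighbor. All coordinates have $O(l\log(2mD))=O(ls)$ bits.
\end{proof}

\begin{cor}
For $s\ge C\log2l$ and $d\ge Cls$, the same gallery size and error bound are attained by maps with coordinates in the space of any Gaussian kernel. Almost surely, they are also attained by linear maps of a sufficiently long sequence of RFF.
\end{cor}

\begin{proof}
Both classes are dense in $L^2(\gamma)$. For RFF, a function $\psi$ orthogonal to all features has $\widehat{\psi\gamma}=0$ on a dense set of frequencies, so $\psi=0$. Recognition is defined by strict inequalities. Hence its probability is lower semicontinuous under convergence of $f,g$ in probability.
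\end{proof}

For $1\le s\le C\log2l$ and large $l$, linear maps already reach the order $ls/\log2l$, by Proposition~\ref{prop:linear}.

\section{Analysis of Arbitrary Common Subspaces}

We first turn recognition into a family of rare halfspaces that capture the genuine view.

\begin{lemma}\label{lem:reduce}
Let $f,g$ be $b$-bit maps with error rate at most $\epsilon$. Let $N\ge3$, $k=l+2$ and $\delta=2/(N-1)$. There are $F,G:\R^d\to\Z^k$, of norm at most $2^{b'}$ with $b'=O(b+\log2l)$, such that $\ip{F(x)}{G(y)}$ is never zero, and the sets $A_x=\{y:\ip{F(x)}{G(y)}>0\}$ satisfy
\[
\gamma(A_x)\le\delta\ \text{ for all }x,\qquad \Prob(Y\notin A_X)\le1.16\,\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi(x,y)=\gamma\{y':|f(x)-g(y')|\le|f(x)-g(y)|\}$ and $A_x=\{y:\pi(x,y)\le\delta\}$. Then $\gamma(A_x)\le\delta$. Given $X,Y$, recognition has probability $(1-\pi)^{N-1}$, which is at most $e^{-2}$ when $Y\notin A_X$. Hence $\Prob(Y\notin A_X)\le\epsilon/(1-e^{-2})$. Finally, $A_x=\{y:|f(x)-g(y)|^2<R(x)\}$ for a half-integer $R(x)=O(l4^b)$. Take $F=(2R-2|f|^2,4f,-2)$ and $G=(1,g,|g|^2)$, whose inner product is odd.
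\end{proof}

Both upper bounds view $Y$ as the end of a short random walk. We steer the walk with a persistent momentum, so that it travels far enough to forget its start. At each step the momentum is made independent of a small summary of the test. The walk then still passes the test, although its endpoint resembles an impostor. Momentum as a way to accelerate a walk is familiar from~\cite{DHN}. Reusing randomness against a small memory is the idea of~\cite{INW}.

\subsection{A general bound}

\begin{thm}\label{thm:general}
For all $d,l,s$, any measurable maps with error rate at most $1/2$ satisfy
\[
\log N\le C+C\,l\,s(1+s)\log\big(2l(1+s)\big).
\]
\end{thm}

\begin{proof}
Approximate $f,g$ by maps with finitely many rational values, and rescale. By lower semicontinuity we may assume they are $b$-bit for some $b$, with error rate at most $0.51$. Lemma~\ref{lem:reduce} gives $\Prob(Y\in A_X)\ge0.4$.

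\emph{Parameters.} Let $\alpha_n=\arccos\rho^{1/n}$, and let $\chi(\lambda)$ be the upper left entry of $(R_{\alpha_n}\mathrm{diag}(1,\lambda))^n$. We claim that some $n\le7(1+s)$ and $\lambda\in(0,1)$ satisfy
\begin{equation}\label{eq:param}
\chi(\lambda)=0,\qquad n\lambda^2/(1-\lambda^2)\le Cs(1+s).
\end{equation}
If $\rho\le1/3$, take $n=2$ and $\lambda=\rho/(1-\rho)$. Otherwise take the least $n$ with $n\alpha_n\ge2\pi/3$. With $u=\log(1/\rho)\ge1/(2+2s)$, we have $\alpha_n^2\ge2u/(n+u)$, which gives $n\le7(1+s)$. Minimality gives $n\alpha_n\le7\pi/6$, so $\chi(1)=\cos n\alpha_n\le-1/2$. Also $\chi(0)=\rho$, and $\chi$ is $n$-Lipschitz on $[0,1]$. So $\chi$ has a zero $\lambda\le1-1/(2n)$, and (\ref{eq:param}) follows.

\emph{The walk.} Write $r_t=\rho^{1-t/n}$. Start from $Z_0=X$ and an independent $W_0\sim\gamma$. Suppose $(Z_t,W_t)$ is standard Gaussian in $\R^{2d}$. Apply the container theorem with $\tau=1/(10n)$ to the law of $G(r_tZ_t+\sqrt{1-r_t^2}\,\xi)$ given $Z_t$. This yields a set $B_t\subseteq A_X$ with
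\[
T_{r_t}1_{B_t}(Z_t)\ge T_{r_t}1_{A_X}(Z_t)-\tau .
\]
Given $Z_t$, the set $B_t$ takes at most $e^h$ values, where $h=Ck\log(10kn)$. Thus $\mathcal K(W_t|Z_t,B_t)\le h$. By (\ref{eq:T2}), we can generate $W_t^*\sim\gamma$ independent of $(Z_t,B_t)$ with $\|W_t^*-W_t\|^2\le2h$. With a fresh $\xi_t\sim\gamma$, set
\[
(Z_{t+1},W_{t+1})=R_{\alpha_n}\big(Z_t,\ \lambda W_t^*+\sqrt{1-\lambda^2}\,\xi_t\big).
\]
This pair is again standard Gaussian. The step is independent of $(Z_t,B_t)$, so
\[
\E T_{r_{t+1}}1_{A_X}(Z_{t+1})\ge\E T_{r_{t+1}}1_{B_t}(Z_{t+1})=\E T_{r_t}1_{B_t}(Z_t)\ge\E T_{r_t}1_{A_X}(Z_t)-\tau .
\]
Hence $\Prob(Z_n\in A_X)\ge0.3$.

Compare this with the Gaussian walk that uses $W_t$ in place of $W_t^*$. There $Z_n$ is independent of $X$, because $\chi(\lambda)=0$. So it lies in $A_X$ with probability at most $\delta$. By the chain rule and convexity, the relative entropy of our walk with respect to the Gaussian one is at most $nh\lambda^2/(1-\lambda^2)$. Data processing now gives
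$0.3\log(1/\delta)-\log2\le nh\lambda^2/(1-\lambda^2)$, and (\ref{eq:param}) finishes the proof.
\end{proof}

For large $s$, this walk has about $s$ steps, and its corrections are charged as if they all pointed the same way. To remove the extra factor $s$, we must show that they add in squares.

\subsection{Steering a program with small memory}

The corrections do add in squares when the summary is updated from the previous summary alone. The key device is to insert waiting periods of random, heavy-tailed length. The proof uses a forward and backward martingale decomposition in the style of~\cite{LZ}.

\begin{lemma}\label{lem:steer}
Let $L\ge1$ be an integer, $M=2^L$, $\alpha=\pi/(2M)$ and $n=8(L+1)^2M$. Let
\[
Z_t=\cos\alpha\,Z_{t-1}+\sin\alpha\,\zeta_t\qquad(1\le t\le n),
\]
with $Z_0,\zeta_1,\dots,\zeta_n$ independent of law $\gamma$. Let $B_0$ be constant, and let $B_t=\beta_t(B_{t-1},Z_{t-1},Z_t)$ take at most $e^h$ values. Put $S_t=(Z_t,B_t)$. Suppose that a function $a$ with values in $[0,1]$, a number $0\le r\le\cos\alpha$, and sets $\mathcal Y_z$ (Borel jointly in $z$) satisfy
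\[
\E a(S_n)\ge e^{-h},\qquad a(S_n)\le T_r1_{\mathcal Y_{Z_0}}(Z_n)\ \text{ for every sequence }Z_0,\dots,Z_n .
\]
Then $\gamma(\mathcal Y_z)\ge\exp(-CL^4nh)$ for some $z$.
\end{lemma}

\begin{proof}
\emph{Step 1: information bounds.} Reweight the law of the path by $a(S_n)/\E a(S_n)$. The result $P$ is a Markov chain in $S_t$, with relative entropy at most $h$ from the original law. Nonnegativity of that entropy gives $\E_P[-\log a(S_n)]\le h$. The chain rule gives
\begin{equation}\label{eq:fwd}
\sum_t\mathcal K(\zeta_t|S_{t-1})\le h .
\end{equation}
Here and below, $\mathcal K$ is computed under $P$. Let $S_u$ be constant for $u>n$, and define $V_t$ by $(Z_t,V_t)=R_\alpha(Z_{t-1},\zeta_t)$. Under the original law, $Z_u,V_1,\dots,V_u$ are independent with law $\gamma$. Superadditivity of relative entropy therefore gives, for $u\le n$,
\[
\sum_{t\le u}\mathcal K(V_t|S_u)\le\mathcal K(V_1,\dots,V_u|Z_u)+h\le2h .
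\]
By the Markov property, $\mathcal K(V_t|S_u)$ is nonincreasing in $u\ge t$. Choose $J$ with $n<2^J\le2n$. Then $J+2\le8(L+1)$. Splitting $\{1,\dots,n\}$ into blocks of length $2^j$ yields
\begin{equation}\label{eq:back}
\sum_{t\le n}\mathcal K(V_t|S_{t+2^j-1})\le4hn2^{-j}\qquad(0\le j\le J).
\end{equation}

By (\ref{eq:T2}), a transition of $P$ can be generated from $S_{t-1}$ and any independent \emph{input} $\xi\sim\gamma$, with $\|\zeta_t-\xi\|^2\le2\mathcal K(\zeta_t|S_{t-1})$. A \emph{free step} uses a fresh input. A \emph{driven step} uses a momentum $W\sim\gamma$ independent of $S_{t-1}$. The process we build will have the law of $P$ at each single time. It will also obey the update rule for $B_t$.

\emph{Step 2: renewing the momentum.} After a driven step to time $t$, the pair $(V_t,S_t)$ has its law under $P$. Generate a tentative continuation by free steps, and put $S^{(j)}=S_{t+2^j-1}$ for $0\le j\le J$. Starting from $V^{(0)}=V_t$, do the following for $j=0,\dots,J$.
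\begin{itemize}
\item Generate $U_j$ from $(V^{(j)},S^{(j)})$ by the coupling (\ref{eq:T2}).
\item If $j<J$, draw $V^{(j+1)}$ afresh from the conditional law of $V^{(j)}$ given $(U_j,S^{(j+1)})$. Call the mean of this law $\bar V_j$.
\end{itemize}
By induction, given the whole continuation, $V^{(j)}$ has law $P(V_t\in\cdot\,|S^{(j)})$ and $U_j$ has law $\gamma$. Indeed, the first assertion implies the second. Averaging the conditional law over $U_j$ then gives the first assertion for $j+1$. In particular, $U_J$ is independent of the continuation.

Put $y_j=V^{(j)}-\bar V_j$ and $y_j'=V^{(j+1)}-\bar V_j$. Conditional expectation minimizes squared error, so
\begin{equation}\label{eq:y}
\|y_j\|^2=\|y_j'\|^2\le\|V^{(j)}-U_j\|^2\le2\,\mathcal K(V_t|S_{t+2^j-1}).
\end{equation}
The total correction to the momentum is
\begin{equation}\label{eq:delta}
\Delta=U_J-V_t=(U_J-V^{(J)})+\sum_{j<J}(y_j'-y_j).
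\end{equation}
We record two properties. First, $y'_j$ has mean zero given everything generated before $V^{(j+1)}$. Second, for $j'>j$, the pair $(S^{(j')},U_J)$ is generated from $(U_j,S^{(j+1)})$ and independent randomness. Hence
\begin{equation}\label{eq:orth}
\E[y_j\mid S^{(j')},U_J]=0\qquad(j'>j).
\end{equation}

\emph{Step 3: one stage.} A stage covers $n_0=8(L+1)M$ consecutive times. It begins with a fresh momentum and makes $m\le M$ \emph{moves}. Put $\phi=m\alpha$. Move $i$ consists of a driven step to a time $t_i$, the renewal of Step 2, and a \emph{wait}. In the wait we keep the first $K_i=2^{j_i}-1$ steps of the continuation and discard the rest. The new momentum is
\[
\cos^{K_i}\!\alpha\;U_J+\sqrt{1-\cos^{2K_i}\!\alpha}\;\xi',
\]
with a fresh $\xi'\sim\gamma$. It has law $\gamma$ and is independent of the new state. After move $m$, free steps complete the stage.

Choose the $j_i\in\{0,\dots,J\}$ independently of everything else, with $\Prob(j_i\ge j)=2^{-j}$. Then $\E\sum_i2^{j_i}=m(1+J/2)\le n_0/2$. So the moves fit into the stage with probability at least $1/2$. If they do not fit, stop when time runs out and set all later corrections to zero.

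For a schedule that fits, run an ideal pair alongside, with the same initial position and momentum. It is rotated by $R_\alpha$ at each driven step. At each free step its position becomes $\cos\alpha\,Z+\sin\alpha\,\xi$, using the same input $\xi$. Its momentum is damped in each wait with the same $\xi'$. The ideal endpoint is thus
\begin{equation}\label{eq:ideal}
Z^*=\varrho Z^{\rm in}+\sqrt{1-\varrho^2}\,\xi^*,\qquad \varrho=\cos\phi\,\cos^{n_0-m}\!\alpha,
\end{equation}
where $\xi^*\sim\gamma$ is independent of everything before the stage. By linearity, the actual endpoint satisfies
\[
Z^{\rm out}-Z^*=\sum_iw_i\Delta_i+\sum_tw'_t(\zeta_t-\text{input}_t),\qquad w_i=\cos^{a_i}\!\alpha\,\sin((m-i)\alpha),
\]
with $|w_i|,|w'_t|\le\phi$. Here $a_i$ counts the free steps of the stage after $t_i$. It equals the time remaining minus $m-i$, so $w_i$ is determined by $j_1,\dots,j_{i-1}$. We use this formula for $a_i$, truncated below at $0$, for every schedule. By (\ref{eq:fwd}), the second sum has norm at most $\phi\sqrt{2nh}$.

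\emph{Step 4: the corrections add in squares.} We claim that, averaging also over the schedule,
\begin{equation}\label{eq:claim}
\Big\|\sum_iw_i\Delta_i\Big\|\le C\phi J\sqrt{nh}.
\end{equation}
The times $t_i$ are distinct, so (\ref{eq:back}) bounds sums over moves. The first term of (\ref{eq:delta}) contributes at most $\phi\sqrt{8nh}$, by Cauchy--Schwarz. For each $j$, the terms $w_iy'_{ij}$ are martingale differences, and contribute at most $\phi\sqrt{8nh}$ by (\ref{eq:y}).

It remains to treat $\eta_i=w_iy_{ij}$ for a fixed $j<J$. Let $\Gamma_i=\eta_1+\dots+\eta_i$. Let $\varphi_i$ be the conditional mean of $\Gamma_i$ given $j_1,\dots,j_i$ and the state and momentum after move $i$. Define
\[
b_i=\E[\ip{\varphi_{i-1}}{\eta_i}\mid j_1,\dots,j_{i-1}],\qquad e_i=\E[|\eta_i|^2\mid j_1,\dots,j_{i-1}].
\]
A move depends on the past only through the current time, state and momentum. So $\|\Gamma_m\|^2=\E\sum_i(2b_i+e_i)$, and $\varphi_i$ is a conditional mean of $\varphi_{i-1}+\eta_i$. Also, $j_i$ is independent of $(\varphi_{i-1},\eta_i,j_1,\dots,j_{i-1})$.

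With probability $q=2^{-j-1}$ we have $j_i>j$. In that case (\ref{eq:orth}) shows that $\varphi_i$ is also the conditional mean of $\varphi_{i-1}-(b_i/e_i)\eta_i$, with the convention $0/0=0$. Conditional means contract the norm, so
\[
\|\varphi_i\|^2\le\|\varphi_{i-1}\|^2+(1-q)\,\E(2b_i+e_i)-q\,\E(b_i^2/e_i).
\]
Summing over $i$ gives $\E\sum_ib_i^2/e_i\le\|\Gamma_m\|^2/q$. Put $\mathcal E=\E\sum_ie_i$. By Cauchy--Schwarz,
\[
\|\Gamma_m\|^2\le2\|\Gamma_m\|\sqrt{\mathcal E/q}+\mathcal E,\qquad\text{so}\qquad\|\Gamma_m\|^2\le6\mathcal E/q .
\]
By (\ref{eq:back}) and (\ref{eq:y}), $\mathcal E\le8\phi^2hn2^{-j}$. Thus $\|\Gamma_m\|^2\le96\phi^2hn$, and summing over $j$ proves (\ref{eq:claim}). We can therefore fix a schedule that fits and satisfies
\begin{equation}\label{eq:stage}
\|Z^{\rm out}-Z^*\|\le C\phi L\sqrt{nh}.
\end{equation}

\emph{Step 5: combining the stages.} Run stages $i=0,\dots,L$ with $M2^{-i}$ moves, so that $\phi_i=2^{-i}\pi/2$. Together they take $n$ steps. Let $Z^{[i]}$ be the position at the start of stage $i$, with $Z^{[L+1]}=Z_n$. Set $r_{L+1}=r$ and $r_i=\varrho_ir_{i+1}$, with $\varrho_i$ from (\ref{eq:ideal}). Then $r_0=0$ and $r_{i+1}\le\cos(\phi_i/2)$. Define
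\[
u_i^2=\E\big[-\log T_{r_i}1_{\mathcal Y_{Z_0}}(Z^{[i]})\big].
\]
The hypothesis and Step 1 give $u_{L+1}^2\le\E_P[-\log a(S_n)]\le h$. By (\ref{eq:ideal}) and Jensen's inequality, $u_i^2\le\E[-\log T_{r_{i+1}}1_{\mathcal Y_{Z_0}}(Z^*)]$. Then (\ref{eq:lip}) and (\ref{eq:stage}) give
\[
u_i\le u_{i+1}+\cot(\phi_i/2)\cdot C\phi_iL\sqrt{nh}\le u_{i+1}+CL\sqrt{nh}.
\]
Hence $\E[-\log\gamma(\mathcal Y_{Z_0})]=u_0^2\le CL^4nh$.
\end{proof}

\subsection{A nearly sharp bound}

The containers of Theorem~\ref{thm:general} were recomputed from $X$ at every step, so Lemma~\ref{lem:steer} does not apply to them. We track a pair of norms instead. A \emph{gauge} is a subadditive, absolutely homogeneous function $\R^k\to[0,\infty]$. Let $\mathcal F,\mathcal G$ be the finite ranges of $F,G$ in Lemma~\ref{lem:reduce}, and put $\Theta=5kb'$.

The first lemma is a version of Forster's transform~\cite{Forster,DKT} with control of magnitudes. The second uses barycentric spanners~\cite{AK}.

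\begin{lemma}\label{lem:forster}
For every probability measure $\nu$ on $\mathcal G$, there are a subspace $E$, a gauge $\q$ that is finite exactly on $E$, and a seminorm $\p$ with the following properties.
\begin{enumerate}
\item $|\ip uv|\le\p(u)\q(v)$ for all $u\in\R^k$ and $v\in E$.
\item The values of $\p$ on $\mathcal F$ and of $\q$ on $\mathcal G\cap E$ lie in $[2^{-\Theta},2^\Theta]$.
\item Every $u\in\mathcal F$ satisfies $\nu\{v:\p(u)\q(v)\le2\sqrt k\,|\ip uv|\}\ge1/(4k)$.
\end{enumerate}
The pair $(\p,\q)$ can be chosen measurably in $\nu$ from a finite family.
\end{lemma}

\begin{proof}
Choose $E$, spanned by points of $\mathcal G$, to maximize $\nu(E)/\dim E$. Let $r=\dim E$, so that $\nu(E)\ge r/k$. Draw $v$ from $\nu$ conditioned on $E$. A $j$-dimensional subspace of $E$ contains $v$ with probability at most $j/r$. For a positive definite form $Q$ on $E$, put
\[
\q(v)^2=Q(v),\qquad \p(u)=\sup_{v\in E\setminus\{0\}}\frac{|\ip uv|}{\q(v)},\qquad \Psi(Q)=\tfrac1r\log\det Q-\E\log Q(v).
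\]
Choose a basis $v_1,\dots,v_r$ from the support greedily, in increasing order of $Q$. Then $\Prob(Q(v)<Q(v_j))\le(j-1)/r$, so $\E\log Q(v)\ge\frac1r\sum_j\log Q(v_j)$. The integer vectors $v_j$ have Gram determinant at least $1$. Hadamard's inequality therefore gives $\Psi(Q)\le0$.

Start from the Euclidean form, for which $\Psi\ge-2b'\log2$. Write $\theta_u(v)=\ip uv^2/(\p(u)\q(v))^2\le1$. While some $u\in\mathcal F$ has $\E\theta_u(v)<1/(2r)$, replace $Q$ by $Q(1+\theta_u)$. This is a quadratic form with twice the determinant, so $\Psi$ increases by at least $(\log2-\frac12)/r$. The process stops within $8rb'$ steps, each multiplying $\q$ by a factor in $[1,\sqrt2]$. This gives property 2, since $|\ip uv|\ge1$ on $\mathcal F\times\mathcal G$. At the end, $\theta_u(v)\ge1/(4r)$ with probability at least $1/(4r)$. Multiplying by $\nu(E)$ gives property 3.
\end{proof}

\begin{lemma}\label{lem:round}
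Let $\p$ be a gauge that is positive on $\mathcal F$, and let $u_0,\dots,u_m$ be independent and identically distributed in $\mathcal F$. From $\p$ and $u_1,\dots,u_m$, one can select a set $I$ of at most $k$ indices with independent $u_i$ and $\p(u_i)\le2^\Theta$, such that the following holds. Put $e_i=\lfloor\log_2\p(u_i)\rfloor$ and
\[
\p'\Big(\sum_{i\in I}a_iu_i\Big)=\frac1k\sum_{i\in I}|a_i|2^{e_i},
\]
with $\p'=\infty$ off the span. Then $\p\le2k\,\p'$ everywhere, and
\[
\Prob\big(\p(u_0)\le2^\Theta,\ \p'(u_0)>\p(u_0)\big)\le k/(m+1).
\]
\end{lemma}

\begin{proof}
Among the vectors $u_i/\p(u_i)$ with $i\ge1$ and $\p(u_i)\le2^\Theta$, select a basis of their span of maximal volume. The first assertion is the triangle inequality. Suppose $\p(u_0)\le2^\Theta$ and that adding $u_0$ raises neither the rank nor the maximal volume. By Cramer's rule, $u_0/\p(u_0)$ then has coefficients in $[-1,1]$, so $\p'(u_0)\le\p(u_0)$. Otherwise $u_0$ belongs to every optimal basis of the enlarged sample. At most $k$ indices do so, and exchangeability gives the bound.
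\end{proof}

\begin{thm}\label{thm:sharp}
For all $d,l,b\ge1$ and $s\ge1$, any $b$-bit maps with error rate at most $1/(50l)$ satisfy
\[
\log N\le C\,l\,s\,\log^8(2s)\,\log(2lsb).
\]
\end{thm}

\begin{proof}
Take the least $L\ge1$ with $2^L\ge80(1+s)(L+1)^2$, and let $\alpha,n$ be as in Lemma~\ref{lem:steer}. Then $L=O(\log2s)$, $n=O(s\log^42s)$, and
\[
\cos^{2n}\!\alpha\ge1-n\alpha^2\ge1-\frac1{4(1+s)}\ge\frac{1+\rho}2\ge\frac{2\rho}{1+\rho}.
\]
In (\ref{eq:model}), the vector $H=(X+Y)/\sqrt{2+2\rho}$ has squared correlation $2\rho/(1+\rho)$ with $Z$. The difference $X-Y$ is independent of $(Z,H)$. We can thus insert the chain of Lemma~\ref{lem:steer} to obtain a Gaussian Markov chain
\[
Z=Z_0\to Z_1\to\dots\to Z_n\to(X,Y).
\]
Given $Z_n$, the law of $Y$ is $\mathcal N(rZ_n,(1-r^2)I)$, with $r^2\le(1+\rho)/2\le\cos^2\alpha$.

\emph{The program.} Let $(\p_0,\q_0)$ come from Lemma~\ref{lem:forster}, applied to the law of $G(Y)$ given $Z_0$. At time $t$, draw $m=32nk^2$ samples from each of the laws of $F(X)$ and $G(Y)$ given $Z_t$. The samples are functions of $Z_t$ and of independent noise $\omega_t$. Apply Lemma~\ref{lem:round} on each side to turn $(\p_{t-1},\q_{t-1})$ into $(\p_t,\q_t)$. Let $B_t$ list the selected indices and exponents. Then $(\p_t,\q_t)$ is determined by $(Z_t,B_t,\omega_t)$, and along every sequence of positions
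\begin{equation}\label{eq:mono}
\p_0\le(2k)^t\p_t,\qquad\q_0\le(2k)^t\q_t .
\end{equation}
The exponents therefore lie in an interval of length $O(\Theta+n\log k)$. So $B_t$ takes at most $e^h$ values, with $h=Ck\log(2lsb)$.

Call $(x,y)$ \emph{accepted} if
\[
\p_n(F(x))\,\q_n(G(y))\le2\sqrt k\,\ip{F(x)}{G(y)} .
\]
The views are independent given $Z_0$. By Lemma~\ref{lem:forster}, with probability at least $1/(4k)$ this inequality holds for $(X,Y)$ with $\p_0,\q_0$ on the left and an absolute value on the right. By Lemma~\ref{lem:reduce}, the inner product is negative with probability at most $1.16/(50l)\le1/(8k)$. Given the past, $F(X)$ has the same law as the samples on its side at time $t$, and likewise for $G(Y)$. By Lemma~\ref{lem:round}, a value $\p_t(F(X))$ or $\q_t(G(Y))$ that starts at most $2^\Theta$ ever increases with total probability at most $2nk/(m+1)\le1/(16k)$. Hence $(X,Y)$ is accepted with probability at least $1/(16k)$.

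Fix the $\omega_t$ so that this remains true. Let $a(S_n)$ be the acceptance probability given $S_n=(Z_n,B_n)$. Then $\E a(S_n)\ge e^{-h}$.

\emph{Accepted views are rare.} By (\ref{eq:mono}), an accepted pair has $\q_0(G(y))<\infty$ and
\[
\ip{F(x)}{G(y)}\ge\mu\,\p_0(F(x))\,\q_0(G(y)),\qquad\mu=(2k)^{-2n-1}.
\]
Given $Z_0=z$, choose a maximal $\mu/2$-separated subset of $\{u/\p_0(u):u\in\mathcal F\}$ in the seminorm $\p_0$. By volume comparison, it has at most $(5/\mu)^k$ elements. Let $\mathcal Y_z$ be the union of the corresponding sets $A_x$. Replacing $F(x)/\p_0(F(x))$ by its nearest element changes the inner product with $G(y)$ by at most $\mu\q_0(G(y))/2$. So every accepted $y$ lies in $\mathcal Y_z$. Consequently,
\[
a(S_n)\le T_r1_{\mathcal Y_{Z_0}}(Z_n),\qquad \gamma(\mathcal Y_z)\le(5/\mu)^k\delta\ \text{ for all }z .
\]
Lemma~\ref{lem:steer} gives $\log(1/\delta)\le CL^4nh+k\log(5/\mu)$, which is the claimed bound.
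\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:sharp} together determine the capacity up to logarithmic factors.

\begin{cor}
Let $s\ge C\log2l$ and $d,b\ge Cls$. The largest $N$ for which some $b$-bit maps have error rate at most $1/(50l)$ satisfies
\[
c\,\frac{ls}{\log2l}\ \le\ \log N\ \le\ C\,ls\,\log^8(2s)\,\log(2lsb).
\]
\end{cor}

\subsection{Comparison to earlier bounds}

\begin{itemize}
\item Counting bits gives $\log N=O(lb)$, and mutual information gives a bound of order $d\log(1+s)$. Bounds for protocols with few bits, such as~\cite{HLPS}, are also linear in the number of bits. Theorem~\ref{thm:sharp} is independent of $d$ and logarithmic in $b$. Theorem~\ref{thm:general} depends on neither.
\item Equality of hash values is one possible test in dimension one. For such tests, an exponent of order $s$ reflects the known limits of locality-sensitive hashing~\cite{OWZ}. Our bounds cover all nearest-neighbor tests as the dimension grows.
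\item Sign-rank bounds for gap Hamming distance~\cite{HHM,FHV} require correct answers on all promised inputs. Approximate sign-rank~\cite{BHKR} fixes one embedding against all distributions. Here both maps may be tailored to a single distribution and may fail on genuine pairs.
\end{itemize}

\section{Concluding Remarks}

For two Gaussian views, linear maps earn $\frac12\log(1+s)$ nats per dimension of the common subspace. With finite precision, small error rate and enough input dimensions, nonlinear maps earn $s$ nats up to logarithmic factors. Population KMvDA misses this gain because its objective selects linear functions.

Two gaps remain. For constant error rate or unlimited precision, our upper and lower bounds differ by a factor of about $1+s$. Also, our construction has large constants and codebooks exponential in $s/\log2l$, so it is not a practical algorithm. It would be useful to find a trainable objective that captures part of the gain.

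\end{document}
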